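# The Price of Gap Monotonicity in Online Preference Learning: A Cube-Root Law for Bounded Models with Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

An online preference learner is *gap monotone* if, whenever $a$ does better than predicted against $b$, no score gains more than that of $a$ or less than that of $b$. For SGD on a linear model with $D$ features, this is known to be impossible with more than $2^D$ distinct feature vectors. We ask what the requirement costs when every online algorithm is allowed, including those whose scores leave the model. We consider Generalized Bradley–Terry losses with a bounded symmetric base distribution, and an arbitrary uniformly bounded class of score functions. Let $M_T$ and $R_T$ be the minimax regrets over $T$ adversarial comparisons, with and without gap monotonicity. We show that:

*(i)* $M_T$ is at most $\max_{n\le T}(T/n)^{1/3}R_n$ up to logarithmic factors. This is tight, again up to logarithmic factors, whenever alternatives can be mixed with a reference alternative. A regret exponent $q$ then becomes $\max\{q,1/3\}$.

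*(ii)* For linear models whose features and parameters range over the Euclidean unit ball, $M_T=\Theta(\min\{\sqrt T,(DT)^{1/3}\})$, and an efficient algorithm attains this rate.

*(iii)* For well-specified i.i.d. data and a known horizon, a gap monotone last iterate can match, up to $O(1/T)$, the population loss of any bounded estimator trained on half the sample.

## 1 Introduction

A system that learns from comparisons is expected to reward the winner. Systems that share parameters across alternatives often do not: fine-tuning a language model on "$a$ beats $b$" can make $a$ less likely (Pal et al., 2024; Razin et al., 2024). Gap monotonicity excludes this. It asks that the winner lose ground to no other alternative, so that its softmax probability cannot fall (Bareilles et al., 2025).

Anonymous (2026) studied this property for Stochastic Gradient Descent (SGD) on linear scores. They showed that it holds exactly when no three feature vectors form an obtuse angle, which allows at most $2^D$ distinct feature vectors in dimension $D$. They read this as a tension between monotonicity and generalization, and left its general resolution open.

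That obstruction concerns one algorithm and one kind of model. It does not say whether a different algorithm could be monotone and learn equally well. To find out, we compare the best gap monotone learner with the best unrestricted learner, on the same class of score functions.

Throughout, scores in the class are uniformly bounded, the base distribution is bounded and symmetric, and learners may output scores outside the class. We obtain the following results.

- **A cube-root law (Section 3.1).** For every such class, the gap monotone minimax regret is at most $\max_{n\le T}(T/n)^{1/3}R_n$, up to logarithmic factors. When alternatives can be mixed with a reference alternative, no gap monotone learner improves on this by more than logarithmic factors. In that case:
  - regret exponents of at least $1/3$ are unaffected by monotonicity;
  - all smaller exponents are raised to $1/3$, even for a class of two score functions.
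- **Rates up to constants (Section 3.2).** We treat finite, linear and Hölder classes. For linear models on the unit ball, an algorithm using $O(D^2)$ operations per step is optimal. None of the upper bounds depends on the number of alternatives, which may be infinite.
- **Two mechanisms (Sections 4.1 and 4.2).** Any learner can be made gap monotone at a cost proportional to the total movement of its scores. Conversely, along a chain of wins, a gap monotone learner cannot profit from what the chain has revealed so far.
- **The i.i.d. case (Section 4.3).** With well-specified i.i.d. data and a known horizon, monotonicity costs at most half the sample plus $O(1/T)$ in the population loss of the last iterate.

Appendix A discusses earlier work and the origin of the techniques.

## 2 Model and learning protocol

### 2.1 Comparison model

Let $\mathcal A$ be a finite or infinite set of at least two alternatives. For $v\in\mathbb R^{\mathcal A}$, write $v_{a\ominus b}\triangleq v_a-v_b$ and $\operatorname{osc}(v)\triangleq\sup_{a,b}v_{a\ominus b}$.

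We use the Generalized Bradley–Terry model (Fageot et al., 2024) with base distribution $f$. Under scores $\theta\in\mathbb R^{\mathcal A}$, the outcome $r$ of comparing $a$ with $b$ has density $\exp(-\ell_r(\theta_{a\ominus b}))$ with respect to $f$, where
$$\ell_r(u)\triangleq\Phi(u)-ru,\qquad \Phi(u)\triangleq\log\int e^{ru}\,df(r).$$
The learner competes with a nonempty class $\mathcal H\subseteq\mathbb R^{\mathcal A}$.

**Assumption 1** (Boundedness). *The distribution $f$ is symmetric and $\{-1,1\}\subseteq\operatorname{supp}f\subseteq[-1,1]$. For some $B\ge1$, every $h\in\mathcal H$ has $\operatorname{osc}(h)\le B$.*

Assumption 1 is in force throughout. It covers the Bradley–Terry, uniform and $K$-ary base distributions, but not the Gaussian or Poisson ones. It implies $|\Phi'|<1$ and $0<\Phi''\le1$. Thus $\ell_r$ is convex and $2$-Lipschitz, and for $r=\pm1$, $\ell_r(u)$ is a decreasing function of $ru$.

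The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that depend only on $f$ and $B$. Since only gaps matter, we fix a reference alternative $o$ and normalize $h_o=0$ for all $h\in\mathcal H$. Then $\|h\|_\infty\le B$.

The next assumption is used only for lower bounds on monotone learners.

**Assumption 2** (Mixtures). *For every $a\in\mathcal A$ and $s\in(0,1)$, there is an alternative $s\cdot a$ such that $h_{s\cdot a}=s\,h_a$ for all $h\in\mathcal H$.*

**Example 1.** Assumption 2 holds for linear scores on a convex set of feature vectors. It also holds for bias-free ReLU networks on a ball centered at $o=0$, by positive homogeneity. Every class satisfies it once lotteries between $a$ and $o$ are admitted as alternatives and scored by their expected score.

### 2.2 Online learners and regret

An *observation* is a triple $(a_t,b_t,r^t)$ with $a_t\ne b_t$ and $r^t\in\operatorname{supp}f$. A *learner* maps the first $t$ observations to scores $\theta^t\in\mathbb R^{\mathcal A}$. It may know the horizon $T$, and $\theta^t$ need not belong to $\mathcal H$. Its residual at time $t$ is $\delta^t\triangleq r^t-\Phi'(\theta^{t-1}_{a_t\ominus b_t})$.

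**Definition 1.** A learner is *gap monotone* if, on every sequence of observations, for all $t$ and all $c\in\mathcal A$,
$$\delta^t\,[\theta^t-\theta^{t-1}]_{a_t\ominus c}\ge0\qquad\text{and}\qquad\delta^t\,[\theta^t-\theta^{t-1}]_{c\ominus b_t}\ge0.\tag{1}$$

The first inequality is the pathwise gap monotonicity of Anonymous (2026). The second is the same condition for the mirrored observation $(b_t,a_t,-r^t)$. Our algorithms satisfy both, and our lower bounds use only the first. The definition compares consecutive iterates. It does not constrain the effect of editing a past outcome.

**Definition 2.** The *regret* on a sequence of length $n$ is
$$\sum_{t=1}^n\ell_{r^t}(\theta^{t-1}_{a_t\ominus b_t})-\inf_{h\in\mathcal H}\sum_{t=1}^n\ell_{r^t}(h_{a_t\ominus b_t}).$$
We let $R_T$ be the infimum, over all learners, of the worst regret on sequences of length at most $T$. We let $M_T$ be the same infimum over gap monotone learners.

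## 3 Regret results

### 3.1 General classes

The *cube-root envelope* of the unrestricted regret is
$$\overline R_T\triangleq\max_{1\le n\le T}\Big(\frac Tn\Big)^{1/3}R_n .$$
It is the smallest majorant of $R_T$ whose ratio to $T^{1/3}$ is nondecreasing.

**Theorem 1.** *Under Assumption 1, for every $T\ge1$,*
$$M_T\lesssim\overline R_T\,\log^{5/3}(2T).$$
*If Assumption 2 also holds, then*
$$M_T\gtrsim\overline R_T\,/\log^{2}(2T).$$

The proof is completed in Appendix D.1. It requires no convexity of $\mathcal H$ and no condition on the growth of its complexity. The following consequence is immediate.

**Corollary 1.** *Under Assumptions 1 and 2, if $R_T=T^{q+o(1)}$, then $M_T=T^{\max\{q,1/3\}+o(1)}$.*

*Remark 1.* The lower bound needs some assumption on the alternatives. Take the Bradley–Terry loss, $\mathcal A=\{o,a\}$, and the two score functions $h_a=\pm1$. Exponential weights is then gap monotone and has bounded regret.

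### 3.2 Finite, linear and smooth classes

The loss is exp-concave on $[-B,B]$. Classical results therefore give $R_T\lesssim\log|\mathcal H|$ for finite classes and $R_T\lesssim D\log(2T)$ for linear models (Cesa-Bianchi & Lugosi, 2006; Hazan et al., 2007). For these classes, and for Hölder classes, we can remove the logarithmic factors of Theorem 1.

**Theorem 2.** *Let Assumption 1 hold.*

1. *If $\mathcal H$ is finite, then $M_T\lesssim(\log|\mathcal H|)^{2/3}T^{1/3}$. If $\mathcal H$ consists of linear scores $\langle\beta,x_a\rangle$ with $x_a\in\mathbb R^D$, then $M_T\lesssim D^{2/3}T^{1/3}$. For $T\ge D$, both bounds are tight when the features range over the unit $\ell_1$ ball and $\beta$ ranges over $\{-1,1\}^D$.*
2. *If the features and parameters both range over the Euclidean unit ball of $\mathbb R^D$, then*
$$M_T\asymp\min\{\sqrt T,(DT)^{1/3}\}.$$
*The upper bound is attained with $O(D^2)$ arithmetic operations and $O(1)$ evaluations of $\Phi'$ per step.*
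3. *Let $\mathcal H$ be the unit ball of the Hölder space $C^\alpha([0,1]^D)$, extended to lotteries as in Example 1. If $p\triangleq D/\alpha\in(0,2)\setminus\{1\}$, then*
$$R_T\asymp T^{p/(p+2)},\qquad M_T\asymp T^{\max\{1/3,\;p/(p+2)\}},$$
*with constants that also depend on $\alpha$ and $D$.*

The separation between $R_T$ and $M_T$ does not require infinitely many alternatives, or even $2^D$ of them.

**Corollary 2.** *Let $f$ be as in Assumption 1. For all integers $D,k\ge1$, there is a class of linear scores with $B=2$, $D$ features and $A=Dk+1$ alternatives such that $R_T\lesssim D$ for all $T$, while $M_T\gtrsim A$ for $T\ge Dk^3$.*

On this instance, an unrestricted learner pays for each feature, whereas a monotone learner pays for each alternative. Theorem 2 and Corollary 2 are proved in Appendix D.2.

## 4 Monotonicity of online updates

### 4.1 Making a learner monotone

Let $(\phi^t)$ be any learner whose *movements* $\omega_t\triangleq\operatorname{osc}(\phi^t-\phi^{t-1})$ are finite. Its *repair* is the learner $\theta^t=\phi^t+w^t$, where the bonus vector $w^t$ starts at $w^0=0$.

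At time $t$, compute the residual $\delta^t$ of $\theta^{t-1}$. If $\delta^t=0$, leave the bonuses unchanged. Otherwise, let $(a^+,a^-)$ be $(a_t,b_t)$ if $\delta^t>0$ and $(b_t,a_t)$ if $\delta^t<0$. Update only these two bonuses:
$$w^t_{a^+}=\max\{w^{t-1}_{a^+},0\}+\omega_t,\qquad w^t_{a^-}=\min\{w^{t-1}_{a^-},0\}-\omega_t.\tag{2}$$
A bonus is thus erased the first time an observation contradicts it, so it is paid for at most once.

**Lemma 1.** *The repair is gap monotone. On every sequence, its cumulative loss exceeds that of $(\phi^t)$ by at most $4\sum_t\omega_t$.*

*Proof.* Rounds with $\delta^t=0$ satisfy (1), and they add no loss because the predicted gap minimizes $\ell_{r^t}$. Consider any other round.

By (2), the score of $a^+$ changes by at least $\sup_c[\phi^t-\phi^{t-1}]_c$, and that of $a^-$ by at most $\inf_c[\phi^t-\phi^{t-1}]_c$. Every other score changes by an amount between these two numbers. This proves (1).

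Let $E_t\triangleq(w^{t-1}_{a^-})_++(-w^{t-1}_{a^+})_+$ be the amount erased. By convexity, the additional loss is at most
$$-\delta^t\,w^{t-1}_{a_t\ominus b_t}=|\delta^t|\,w^{t-1}_{a^-\ominus a^+}\le2E_t.$$
Moreover, $\|w^t\|_1=\|w^{t-1}\|_1-E_t+2\omega_t$. Summing over these rounds gives $\sum_tE_t\le2\sum_t\omega_t$. □

We may shift each $\phi^t$ so that $\phi^t_o=0$, which changes neither gaps nor movements. The score of $a^+$ then never decreases and that of $a^-$ never increases. So the repair can also be made *individually* monotone in the sense of Anonymous (2026).

By Lemma 1, the upper bounds reduce to finding learners with both small regret and small movement. Appendix C constructs one for an arbitrary class.

### 4.2 Chains of comparisons

Let $z_0,\dots,z_k$ be distinct alternatives and let $r\in\{-1,1\}$. The *chain with outcome $r$* is the sequence of observations
$$(z_1,z_0,r),\ (z_2,z_1,r),\ \dots,\ (z_k,z_{k-1},r).$$
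An unrestricted learner can read $r$ from the first observation and predict the others almost perfectly. A monotone learner cannot.

**Lemma 2.** *Suppose a gap monotone learner has scores $\theta$ just before a chain. Its total loss on the chain is at least $k\,\ell_r(\theta_{z_k\ominus z_0}/k)$. For $k=1$, this holds for every learner.*

*Proof.* Let $\theta^{(i)}$ be the scores after $i$ observations of the chain. Put $u_i\triangleq\theta^{(i-1)}_{z_i\ominus z_{i-1}}$ and $\Gamma_i\triangleq\theta^{(i)}_{z_k\ominus z_i}$.

Since $|\Phi'|<1$, every residual has the sign of $r$. The first inequality of (1), with $c=z_k$, gives
$$r\,\Gamma_i\le r\,\theta^{(i-1)}_{z_k\ominus z_i}=r\,(\Gamma_{i-1}-u_i).$$
As $\Gamma_k=0$, summing yields $r\sum_iu_i\le r\,\Gamma_0$. Since $\ell_r(u)$ is convex and decreasing in $ru$,
$$\sum_i\ell_r(u_i)\ge k\,\ell_r\Big(\frac1k\sum_iu_i\Big)\ge k\,\ell_r(\Gamma_0/k).$$
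For $k=1$, the claim is an identity. □

This explains the exponent $1/3$. The function $k\,\ell_r(u/k)=k\Phi(u/k)-ru$ has the same noise term as a single comparison, but $k$ times less curvature. A block of $k^2$ chains with independent outcomes therefore has $k$ times the noise and $k$ times the curvature of one comparison. It multiplies the regret by $k$ and lasts $k^3$ rounds. Appendix B makes this precise.

*Remark 2.* The lower bounds are robust in two ways. The hard sequences are drawn independently of the learner, so randomization does not help. Also, let
$$\varepsilon_t\triangleq\sup_c\ \operatorname{sign}(\delta^t)\,[\theta^t-\theta^{t-1}]_{c\ominus a_t}$$
measure the violation of monotonicity at step $t$. The proof of Lemma 2 applies to any learner after subtracting $2\sum_t\varepsilon_t$ from the bound. Hence all our lower bounds on $M_T$ also hold for the regret plus $2\sum_t\varepsilon_t$ of an arbitrary learner.

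### 4.3 Last iterate on i.i.d. data

Now let $\mathcal A$ be countable and let the observations be i.i.d. The pairs follow a distribution $Q$, and the outcomes follow the model of Section 2.1 with true scores $h^\star\in\mathcal H$. The population loss is $\mathcal L(\theta)\triangleq\mathbb E\,\ell_r(\theta_{a\ominus b})$.

**Proposition 1.** *In this setting, under Assumption 1, let $\hat h$ be any estimator computed from the first $\lfloor T/2\rfloor$ observations, with $\operatorname{osc}(\hat h)\le B$. There is a gap monotone learner, given $T$, such that*
$$\mathbb E\,\mathcal L(\theta^T)\le\mathbb E\,\mathcal L(\hat h)+C/T,$$
*where $C$ depends only on $f$ and $B$.*

*Proof.* Let $n=\lfloor T/2\rfloor$. Set $\phi^t=0$ for $t\le n$ and $\phi^t=\frac{t-n}{T-n}\hat h$ for $n<t\le T$, and take the repair. Then $\omega_t\le2B/T$ and $\sum_t\omega_t\le B$. Hence $\|w^t\|_\infty\le B$, and all predicted gaps lie in $[-3B,3B]$.

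The outcome has density at least $e^{-2B}$ with respect to $f$. So, given all pairs and all earlier outcomes, each sign of $\delta^t$ has probability at least
$$p_0\triangleq e^{-2B}f\big((\Phi'(3B),1]\big)>0.$$
Condition on the pairs. Whenever $c$ is compared, (2) gives $\mathbb E|w^t_c|\le(1-p_0)\,\mathbb E|w^{t-1}_c|+2B/T$. At other times $w_c$ is unchanged. Thus $\mathbb E|w^T_c|\le2B/(p_0T)$ for every $c$. Since $\theta^T=\hat h+w^T$ and the loss is $2$-Lipschitz, the claim holds with $C=8B/p_0$. □

# Supplementary material

**Outline of the appendix.** Appendix A covers related work. Appendices B and C prove lower and upper bounds in terms of a combinatorial dimension. Appendix D combines them to prove the results of Section 3.

## A Additional related work

**Monotonicity in preference learning.** Noothigattu et al. (2020) and Fageot et al. (2024) prove monotonicity of batch estimators that have one parameter per alternative. Fageot et al. (2025) extend this to diffusion embeddings. They also observe that appending a large multiple of the identity to an embedding helps monotonicity. The bonuses in (2) play a similar role, and the erasure rule is what keeps their cost small. Bareilles et al. (2025) study gap monotonicity under the name *fully pairwise monotonicity*. Other social choice axioms for linear rewards are examined by Ge et al. (2024), Hollender & Kraiczy (2026) and Nasipuri et al. (2026), the last of whom also allow perturbations of the linear scores.

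**Movement costs.** Foster & Simchowitz (2020) note that Online Newton Step can move a great deal despite its logarithmic regret. Simchowitz (2020) shows that regret plus Euclidean movement can be forced to order $T^{1/3}$ for exp-concave quadratic losses, and that a strongly regularized Online Newton Step essentially attains this trade-off. This is the closest precedent for our exponent, and the base learner in Theorem 2(2) follows that idea. That lower bound does not directly apply here, since a monotone learner is not charged for moving. Sherman & Koren (2021) study the related problem of limiting the number of switches.

**Online nonparametric regression.** Unrestricted rates, including the order of $R_T$ in Theorem 2(3), go back to Rakhlin & Sridharan (2014; 2015). Our proofs borrow three tools from this area.

- Definition 3 below is a variant of the sequential gapped dimension of Jia et al. (2025).
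- The experts of Appendix C.1 adapt constructions of Littlestone (1988), Ben-David et al. (2009) and Rakhlin et al. (2010).
- Multiscale aggregation appears in Gaillard & Gerchinovitz (2015) and Cesa-Bianchi et al. (2017). Gibbs distributions with one temperature per scale appear in Asadi & Abbe (2020).

**Positioning.** The work on monotonicity above decides whether particular estimators or updates are monotone. To our knowledge, no earlier work gives a regret lower bound that separates all gap monotone learners from unrestricted ones, or a matching upper bound for general classes.

## B Lower bounds

**Definition 3.** For $\gamma>0$ and $V\subseteq\mathcal H$, define $\dim_\gamma V$ recursively. The empty set has dimension $-1$, and every nonempty set has dimension at least $0$. For $d\ge0$, we have $\dim_\gamma V\ge d+1$ if there are $a\in\mathcal A$, $\mu\in\mathbb R$ and $\tau\ge\gamma$ such that both sets
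$$V^\pm\triangleq\{h\in V:\ \tau\le\pm(h_a-\mu)\le3\tau\}$$
have dimension at least $d$.

This dimension is nondecreasing in $V$ and nonincreasing in $\gamma$.

**Proposition 2.** *Let $d,m,k\ge1$ be integers with $d\le\dim_\gamma\mathcal H$.*

1. *If $dm\le T$, then $R_T\gtrsim d\min\{\gamma\sqrt m,1\}$.*
2. *If $dmk\le T$ and Assumption 2 holds, then $M_T\gtrsim d\min\{\gamma\sqrt m,k\}$.*

*Proof.* We prove Item 2. For $k=1$ the argument uses neither monotonicity nor Assumption 2, so it also proves Item 1. Put $c_0\triangleq(1-\Phi'(B)^2)/3$ and $\tau_0\triangleq c_0k/9$.

**The sequence.** We draw a random sequence in $d$ stages. We maintain a set $V$, initially $\mathcal H$, whose dimension is at least the number of remaining stages.

At the start of a stage, take $(a,\mu,\tau)$ from Definition 3. Both $V^\pm$ are nonempty, so $|\mu|\le B$ and $h_a\neq0$ for some $h$. Hence the alternatives $z_0=o$, $z_i=(i/k)\cdot a$ for $0<i<k$, and $z_k=a$ are distinct. Set
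$$p\triangleq\Phi'(\mu/k),\qquad\rho\triangleq\min\{\tau,\tau_0\},\qquad m'\triangleq\min\{m,\lfloor(\tau_0/\rho)^2\rfloor\}\ge1.$$
Considering the cases $\tau\le\tau_0$ and $\tau>\tau_0$ shows that
$$\min\{\gamma\sqrt m,\ \tau_0/\sqrt2\}\le\rho\sqrt{m'}\le\tau_0.\tag{3}$$

Draw independent $r_1,\dots,r_{m'}\in\{-1,1\}$ with mean $p$, and present the $m'$ chains on $z_0,\dots,z_k$ with these outcomes. Let $S\triangleq\sum_j(r_j-p)$. Replace $V$ by $V^+$ if $S\ge0$, and by $V^-$ otherwise.

The whole sequence has length at most $dmk\le T$. Let $h$ be a member of the final set $V$. In each stage we compare both the learner and $h$ with the reference loss $\sum_jk\,\ell_{r_j}(\mu/k)$.

**Loss of the learner.** The outcome $r_j$ is independent of the scores held before chain $j$, conditionally on the earlier stages. The function $u\mapsto\mathbb E\,\ell_{r_j}(u)=\Phi(u)-pu$ is minimized at $u=\mu/k$. By Lemma 2, the learner's expected loss in the stage is at least the expected reference loss.

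**Loss of $h$.** Every comparison of the stage has gap $h_a/k$ under $h$.

If $\tau\le\tau_0$, put $v=h_a$. If $\tau>\tau_0$, then $m'=1$ and $S$ has the sign of $r_1$. In that case put $v=\mu+r_1\rho$, so that $r_1h_a\ge r_1v$.

In both cases, the loss of $h$ is at most $\sum_jk\,\ell_{r_j}(v/k)$, and
$$S\,(v-\mu)\ge\rho|S|,\qquad|v-\mu|\le3\rho.$$
Taylor's formula with $\Phi''\le1$ gives
$$\sum_j\big[k\,\ell_{r_j}(\mu/k)-k\,\ell_{r_j}(v/k)\big]\ge S(v-\mu)-\frac{m'(v-\mu)^2}{2k}\ge\rho|S|-\frac{9m'\rho^2}{2k}.$$

**Conclusion.** Let $\sigma^2=1-p^2\ge3c_0$. Then $\mathbb ES^2=m'\sigma^2$ and $\mathbb ES^4\le4m'\sigma^2+3m'^2\sigma^4\le7m'^2\sigma^2$. By Hölder's inequality,
$$\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\ge c_0\sqrt{m'}.$$
The upper bound in (3) gives $9m'\rho^2/(2k)\le c_0\rho\sqrt{m'}/2$. Each stage therefore contributes at least $c_0\rho\sqrt{m'}/2$ to the expected regret. The lower bound in (3) finishes the proof. □

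## C Upper bounds

Let $\Delta\triangleq\sup_{h,h'\in\mathcal H}\|h-h'\|_\infty\le2B$. If $\Delta=0$, then $R_T=M_T=0$, so we assume $\Delta>0$ from now on. Put
$$\gamma_j\triangleq2^{-j-1}\Delta,\qquad d_j\triangleq\dim_{\gamma_j}\mathcal H.$$
Let $N_j$ be the least number of sup-norm balls of radius $\gamma_j$ that cover $\mathcal H$. Both $d_j$ and $N_j$ are nondecreasing in $j$. Since $\gamma_1=\Delta/4$, we have $d_1\ge1$ and $N_1\ge2$.

**Proposition 3.** *Let $0\le J\le\lceil\log_2T\rceil$. Assume that one of the following holds:*

- *(a) $N_j<\infty$ and $H_j=\log N_j$, for all $1\le j\le J$;*
- *(b) $d_j\le T$ and $H_j=6d_j\log(2T)$, for all $1\le j\le J$.*

*Then*
$$R_T\lesssim T\gamma_J+\sum_{j=1}^J\min\Big\{H_j,\ \gamma_j\sqrt{H_jT}\Big\},\tag{4}$$
$$M_T\lesssim T\gamma_J+\sum_{j=1}^J\min\Big\{(\gamma_j^2H_j^2T)^{1/3},\ \gamma_j\sqrt{H_jT}\Big\}.\tag{5}$$

For $J=0$, it suffices to output a fixed member of $\mathcal H$. The rest of this appendix treats $J\ge1$. We write $Z\triangleq0$ in case (a) and $Z\triangleq\sum_{j=1}^J\gamma_jd_j$ in case (b).

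### C.1 A hierarchy of experts

For each level $j$, we define a finite set $\Xi_j$ with a prior $\pi_j$. Each $\xi_j\in\Xi_j$ determines score vectors $\psi_j^t$ that depend on the first $t$ observations. Given $h\in\mathcal H$, we say that level $j$ *errs* in round $t$ if $|[\psi_j^{t-1}-h]_c|>2\gamma_j$ for some $c\in\{a_t,b_t\}$.

**Case (a).** Let $\Xi_j$ be the set of centers of a minimal cover, let $\pi_j$ be uniform, and set $\psi_j^t=\xi_j$. For each $h$, some $\xi_j$ of prior mass $e^{-H_j}$ never errs.

**Case (b).** Partition $\mathbb R$ into the *cells* $[2i\gamma_j,2(i+1)\gamma_j)$, $i\in\mathbb Z$. For nonempty $V\subseteq\mathcal H$ and $c\in\mathcal A$, call a cell $I$ *full* if $\{h\in V:h_c\in I\}$ has the same $\gamma_j$-dimension as $V$.

Two distinct full cells must be adjacent. Otherwise, let $\mu$ and $\tau\ge\gamma_j$ be the midpoint and half-length of the interval between them. Every point of the two cells is at distance between $\tau$ and $\tau+2\gamma_j\le3\tau$ from $\mu$. Definition 3 would then give $\dim_{\gamma_j}V\ge\dim_{\gamma_j}V+1$, which is impossible because $d_j$ is finite.

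We can therefore choose a number $\Psi_j(V)_c$ within $2\gamma_j$ of every point of every full cell.

Level $j$ keeps a set $V$, initially $\mathcal H$, and $\psi_j^t$ is $\Psi_j(V)$ for the set held after round $t$. After each observation it executes one *instruction*, which is one of the following:

- *skip*, which leaves $V$ unchanged;
- a pair $(e,i)\in\{1,2\}\times\{1,\dots,2^j+1\}$. Let $c$ be the $e$-th of the two compared alternatives, and let $I$ be the $i$-th cell that meets $\{h_c:h\in\mathcal H\}$. Replace $V$ by $\{h\in V:h_c\in I\}$, unless $I$ does not exist or this set is empty.

The set $\{h_c:h\in\mathcal H\}$ has diameter at most $\Delta=2^j\cdot2\gamma_j$, so every cell that meets it can be selected. There are at most $6T$ instructions other than skip.

Let $\Xi_j$ be the set of sequences of $T$ instructions. Under $\pi_j$ the instructions are independent. Each is a skip with probability $1-d_j/(2T)$, and is otherwise uniform among the remaining instructions.

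Fix a sequence of observations and $h\in\mathcal H$. Consider the instructions that skip except when level $j$ errs, and then select the cell of $h_c$ at an alternative $c$ where the error occurs. That cell is not full, so the dimension of $V$ drops while $h$ remains in $V$. Hence there are at most $d_j$ errors. These instructions have prior mass at least
$$\Big(1-\frac{d_j}{2T}\Big)^T(12T^2)^{-d_j}\ge(12eT^2)^{-d_j}\ge e^{-H_j}.$$

**Combining the levels.** An *expert* is a tuple $\xi=(\xi_1,\dots,\xi_J)$. Fix $y_0\in\mathcal H$. At time $t$, let $y_j$ be the coordinatewise projection of $\psi_j^t$ onto $[y_{j-1}-6\gamma_j,\ y_{j-1}+6\gamma_j]$, for $j=1,\dots,J$. The expert outputs $g^t(\xi)\triangleq y_J$.

Since $\|y_J-y_{j-1}\|_\infty\le12\gamma_j$, we have
$$\operatorname{osc}(g^t(\xi))\le13B,\qquad\|g^t(\xi)-g^t(\xi')\|_\infty\le24\gamma_j\ \text{ whenever }\xi_{<j}=\xi'_{<j}.\tag{6}$$

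Let $L_t(\xi)$ be the expert's cumulative loss after $t$ rounds. Note that $\|y_0-h\|_\infty\le2\gamma_0$. Suppose that, at some alternative, $y_{j-1}$ is within $2\gamma_{j-1}=4\gamma_j$ of $h$ and $\psi_j$ is within $2\gamma_j$ of $h$. Then the projection is inactive there, so $y_j$ is within $2\gamma_j$ of $h$.

By induction, in a round where no level errs, the expert is within $2\gamma_J$ of $h$ at both compared alternatives. If $j$ is the first level that errs, it is within $16\gamma_j$. Thus, for every sequence of length $n\le T$ and every $h\in\mathcal H$, some expert satisfies
$$\pi_j(\xi_j)\ge e^{-H_j}\ \text{ for all }j,\qquad L_n(\xi)\le\sum_{t\le n}\ell_{r^t}(h_{a_t\ominus b_t})+8T\gamma_J+64Z.\tag{7}$$

### C.2 Nested exponential weights

Fix rates $\eta_1,\dots,\eta_J>0$. For a real function $L$ of the expert, set $U_J=L$ and define
$$U_{j-1}(\xi_{<j})\triangleq-\frac1{\eta_j}\log\sum_{\xi_j}\pi_j(\xi_j)\,e^{-\eta_jU_j(\xi_{\le j})},\qquad P_L(\xi_j\mid\xi_{<j})\triangleq\pi_j(\xi_j)\,e^{-\eta_j(U_j-U_{j-1})}.$$
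This gives a distribution $P_L$ over experts and a number $U(L)\triangleq U_0$, with $U(0)=0$. Keeping one term of each sum shows that, for every $\xi$,
$$U(L)\le L(\xi)+\sum_j\frac1{\eta_j}\log\frac1{\pi_j(\xi_j)}.\tag{8}$$
Our base learner is
$$\phi^t\triangleq\mathbb E_{P_{L_t}}[g^t].$$

We will need two derivative formulas. For a function $X$ of the expert, let $P_s\triangleq P_{L+sX}$, with expectation $\mathbb E_s$. For any function $Y$ of the expert, let
$$\partial_jY\triangleq\mathbb E_s[Y\mid\xi_{\le j}]-\mathbb E_s[Y\mid\xi_{<j}]$$
be its martingale differences. Backward induction on $j$ gives $\frac{d}{ds}U_j=\mathbb E_s[X\mid\xi_{\le j}]$. Hence $\frac d{ds}\log P_s(\xi_j\mid\xi_{<j})=-\eta_j\partial_jX$. By orthogonality of martingale differences,
$$\frac d{ds}U(L+sX)=\mathbb E_sX,\qquad\frac d{ds}\mathbb E_sY=-\sum_j\eta_j\,\mathbb E_s[\partial_jX\,\partial_jY].\tag{9}$$

### C.3 Loss and movement

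The curvature of the loss rewards averaging in proportion to the variance of the predicted gap. We use this gain to pay both for reweighting the experts and for part of the movement.

**Choice of rates.** Let $\kappa\triangleq\min_{|u|\le13B}\Phi''(u)$ and $\eta\triangleq\min\{\kappa/288,\,1/(200B)\}$. Put $\chi_j\triangleq H_j/(\gamma_j^2T)$, which is positive and increasing in $j$. Call level $j$ *coarse* if $\chi_j\le1$ and *fine* otherwise. The coarse levels are $1,\dots,j^*$ for some $j^*\ge0$.

On fine levels, take $\eta_j=\eta\chi_j^{1/2}$. On coarse levels, take $\eta_j=\eta$ to prove (4), and $\eta_j=\eta\chi_j^{1/3}$ to prove (5). In both cases $\eta_j\le\eta$ on coarse levels and $\eta_j>\eta$ on fine ones. Set
$$F\triangleq\sum_{j>j^*}\eta_j\gamma_j^2,\qquad G\triangleq\sum_{j\le j^*}\eta_j^2\gamma_j^2.$$
Below, $C$ denotes a constant that depends only on $f$ and $B$ and may change between lines.

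Fix a round $t$. We apply (9) with
$$L=L_{t-1},\qquad v=g^{t-1}_{a_t\ominus b_t},\qquad X=\ell_{r^t}(v),$$
so that $L+X=L_t$. Let $\sigma^2\triangleq\operatorname{Var}_0(v)$. By (6), $|\partial_jX|\le96\gamma_j$, and $|\partial_jg^{t-1}_c|\le24\gamma_j$ for every $c\in\mathcal A$.

**Step 1: the variance is stable.** We have
$$\Big|\frac d{ds}\log P_s(\xi_{\le j^*})\Big|\le96\eta\sum_{j\ge1}\gamma_j\le96\eta B\le\log2.$$
So for $s\in[0,1]$, the law of $\xi_{\le j^*}$ under $P_s$ is at most twice its law under $P_0$.

Let $v^*\triangleq\mathbb E_0[v\mid\xi_{\le j^*}]$. If $j^*=J$, then $v=v^*$. Otherwise, $|v-v^*|\le48\gamma_{j^*+1}$ by (6), and $\eta_{j^*+1}>\eta$. In both cases $\eta(v-v^*)^2\le48^2F$. Therefore
$$\eta\operatorname{Var}_s(v)\le2\eta\,\mathbb E_s(v^*-\mathbb E_0v)^2+CF\le4\eta\sigma^2+CF.$$
Since the loss is $2$-Lipschitz,
$$\eta\operatorname{Var}_s(X)\le16\eta\sigma^2+CF.\tag{10}$$

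**Step 2: the loss.** Take $Y=X$ in (9) and separate coarse from fine levels. By (10),
$$-\frac d{ds}\mathbb E_sX\le\eta\operatorname{Var}_s(X)+CF\le16\eta\sigma^2+CF.$$
Hence $U(L_t)-U(L_{t-1})=\int_0^1\mathbb E_sX\,ds\ge\mathbb E_0X-16\eta\sigma^2-CF$.

Strong convexity on $[-13B,13B]$ gives $\ell_{r^t}(\mathbb E_0v)\le\mathbb E_0X-\kappa\sigma^2/2$. Combining the two bounds,
$$\ell_{r^t}(\phi^{t-1}_{a_t\ominus b_t})\le U(L_t)-U(L_{t-1})+\Big(16\eta-\frac\kappa2\Big)\sigma^2+CF.\tag{11}$$

**Step 3: the movement.** Write
$$\phi^t-\phi^{t-1}=\big(\mathbb E_1g^{t-1}-\mathbb E_0g^{t-1}\big)+\mathbb E_1\big[g^t-g^{t-1}\big].$$
For the first term, take $Y=g_c^{t-1}$ in (9) and apply the Cauchy–Schwarz inequality on the coarse levels. Uniformly in $c$,
$$\Big|\frac d{ds}\mathbb E_sY\Big|\le24\sqrt{G\operatorname{Var}_s(X)}+CF\le\eta\operatorname{Var}_s(X)+\frac{144\,G}\eta+CF\le16\eta\sigma^2+C(F+G).$$

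The second term vanishes in case (a). In case (b), $L_t$ depends on $\xi$ only through the instructions of rounds $1,\dots,t-1$. By backward induction, so does each $U_j$, and hence so does the density of $P_{L_t}$ with respect to $\prod_j\pi_j$. The instructions of round $t$ therefore keep their prior law under $P_1=P_{L_t}$.

If $j$ is the first level that does not skip in round $t$, then $y_{j-1}$ is unchanged and $\|g^t-g^{t-1}\|_\infty\le24\gamma_j$. This event has probability at most $d_j/(2T)$. Thus $\mathbb E_1\|g^t-g^{t-1}\|_\infty\le12Z/T$.

Since $\operatorname{osc}(\cdot)\le2\|\cdot\|_\infty$, we obtain
$$\omega_t\le32\eta\sigma^2+C(F+G+Z/T).\tag{12}$$

**Step 4: summation.** Add four times (12) to (11). The coefficient of $\sigma^2$ is $144\eta-\kappa/2\le0$. Summing over rounds and using (7), (8) and Lemma 1 gives
$$M_T\lesssim T\gamma_J+Z+\sum_j\frac{H_j}{\eta_j}+TF+TG.$$
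Using (11) alone gives the same bound for $R_T$ without the term $TG$.

With our rates, a fine level contributes $O(\gamma_j\sqrt{H_jT})$ to either bound. A coarse level contributes $O(H_j)$ to the bound on $R_T$, and $O((\gamma_j^2H_j^2T)^{1/3})$ to the bound on $M_T$. In each case this is the smaller entry of the corresponding minimum in (4) or (5).

It remains to absorb $Z$ in case (b). There $d_j\le\min\{H_j,T\}$ and $\gamma_j\le B$. So $\gamma_jd_j$ is at most each of
$$BH_j,\qquad B^{1/3}(\gamma_j^2H_j^2T)^{1/3},\qquad\gamma_j\sqrt{H_jT}.$$
This proves Proposition 3. □

## D Proofs of the regret results

### D.1 General classes

*Proof of Theorem 1.* Define
$$\Lambda_n\triangleq\sup\big\{d\min\{\gamma\sqrt m,1\}:\ \gamma>0,\ d\le\dim_\gamma\mathcal H,\ dm\le n\big\},\qquad\overline\Lambda_T\triangleq\max_{1\le n\le T}\Big(\frac Tn\Big)^{1/3}\Lambda_n,$$
where $d$ and $m$ are positive integers. Taking $m=\lfloor n/d\rfloor$ shows that
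$$\Lambda_n\ge\frac1{\sqrt2}\min\{d,\ \gamma\sqrt{dn}\}\qquad\text{whenever }1\le d\le\min\{n,\dim_\gamma\mathcal H\}.\tag{13}$$

**Lower bounds.** Let $(\gamma,d,m)$ be admissible for $\Lambda_n$, with $n\le T$. Put $k=\lfloor(T/n)^{1/3}\rfloor\ge\frac12(T/n)^{1/3}$. Then $d\,(k^2m)\,k\le T$. Under Assumption 2, Proposition 2(2) with $k^2m$ in place of $m$ gives $M_T\gtrsim kd\min\{\gamma\sqrt m,1\}$. Together with Proposition 2(1), this yields
$$R_T\gtrsim\Lambda_T,\qquad\text{and, under Assumption 2,}\quad M_T\gtrsim\overline\Lambda_T.\tag{14}$$

**Upper bounds.** Apply Proposition 3(b) with the largest $J\le\lceil\log_2T\rceil$ such that $J=0$ or $d_J\le T$.

If $J=\lceil\log_2T\rceil$, then $T\gamma_J\le2\gamma_1\lesssim\Lambda_1$, by (13) with $d=n=1$. Otherwise $d_{J+1}>T$, and (13) with $d=n=T$ gives $T\gamma_J=2T\gamma_{J+1}\lesssim\Lambda_T$. In both cases $T\gamma_J\lesssim\Lambda_T$.

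Now fix $1\le j\le J$ and write $(\gamma,d)=(\gamma_j,d_j)$. By (13), the $j$-th term of (4) is $O(\log(2T)\Lambda_T)$. For (5), we claim that
$$\min\{(\gamma^2d^2T)^{1/3},\ \gamma\sqrt{dT}\}\lesssim\overline\Lambda_T.$$
If $\gamma^2T\le d$, this follows from (13) with $n=T$. Otherwise, let $n=\max\{d,\lceil d/\gamma^2\rceil\}$. Then $n\le T$ and $n\le2B^2d/\gamma^2$, and (13) gives $\Lambda_n\ge d/\sqrt2$. Therefore
$$\overline\Lambda_T\gtrsim(T\gamma^2/d)^{1/3}\,d=(\gamma^2d^2T)^{1/3},$$
which proves the claim.

The $j$-th term of (5) is thus $O(\log^{2/3}(2T)\,\overline\Lambda_T)$. Since $J\lesssim\log(2T)$,
$$R_T\lesssim\Lambda_T\log^2(2T),\qquad M_T\lesssim\overline\Lambda_T\log^{5/3}(2T).\tag{15}$$

**Conclusion.** The bounds on $R_n$ in (14) and (15), for all $n\le T$, give
$$\overline\Lambda_T\lesssim\overline R_T\lesssim\overline\Lambda_T\log^2(2T).$$
Substituting into the bounds on $M_T$ proves both claims. □

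### D.2 Finite, linear and smooth classes

*Proof of Theorem 2(1).* Use Proposition 3(a) with $J=\lceil\log_2T\rceil$. For a finite class, $H_j\le\log|\mathcal H|$. A linear class lies in a normed space of dimension at most $D$, so the volume bound gives $N_j\le(1+2\Delta/\gamma_j)^D$ and $H_j\lesssim jD$. Since $\sum_j(j\gamma_j)^{2/3}\lesssim1$, both upper bounds follow from (5).

In the stated example, $B=2$ and Assumption 2 holds with $o=0$. Splitting successively on the basis vectors $e_1,\dots,e_D$, with $\mu=0$ and $\tau=1$, shows that $\dim_1\mathcal H\ge D$. Thus $\Lambda_D\ge D$, and (14) gives $M_T\gtrsim D^{2/3}T^{1/3}$. This matches both upper bounds, since $\log|\mathcal H|=D\log2$. □

*Proof of Corollary 2.* Restrict the preceding example to the alternatives $0$ and $(i/k)e_j$, for $1\le i\le k$ and $1\le j\le D$. These are the only alternatives used in the proof of Proposition 2(2) when $\gamma=1$, $d=D$, $m=k^2$ and the splits are as above. Hence $M_T\gtrsim Dk\ge A/2$ for $T\ge Dk^3$. The class has $2^D$ members, so $R_T\lesssim D$. □

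*Proof of Theorem 2(2).* Here $B=2$. For the lower bound, let $d=\min\{D,\lfloor\sqrt T\rfloor\}$. The parameters in $\{\pm d^{-1/2}\}^d\times\{0\}^{D-d}$ show that $\dim_{d^{-1/2}}\mathcal H\ge d$. Hence $\Lambda_{d^2}\ge d$, and (14) gives
$$M_T\gtrsim(dT)^{1/3}\gtrsim\min\{\sqrt T,(DT)^{1/3}\}.$$

For the upper bound, let $\kappa\triangleq\min_{|u|\le2}\Phi''(u)$ and $\lambda\triangleq8\min\{\sqrt T,(DT)^{1/3}\}$. The function
$$\tilde\ell_r(u)\triangleq\ell_r(u)+\tfrac12(|u|-2)_+^2$$
is $\kappa$-strongly convex on $\mathbb R$ and equals $\ell_r$ on $[-2,2]$.

Start from $\beta^0=0$ and $W_0=\lambda I$. With $x^t=x_{a_t}-x_{b_t}$, $u_t=\langle\beta^{t-1},x^t\rangle$ and $\zeta_t=\tilde\ell'_{r^t}(u_t)$, set
$$W_t=W_{t-1}+\kappa\,x^t(x^t)^\top,\qquad\beta^t=\beta^{t-1}-\zeta_tW_t^{-1}x^t.$$
The learner is the repair of $\phi^t_a=\langle\beta^t,x_a\rangle$. Each step requires a rank-one update of $W_t^{-1}$ and the update of two bonuses.

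Fix $\|\beta\|\le1$. Put $v_t=\langle\beta,x^t\rangle\in[-2,2]$ and $\Pi_t=\frac12(\beta^t-\beta)^\top W_t(\beta^t-\beta)$. Strong convexity and expansion of $\Pi_t$ give
$$\tilde\ell_{r^t}(u_t)-\ell_{r^t}(v_t)\le\zeta_t(u_t-v_t)-\frac\kappa2(u_t-v_t)^2=\Pi_{t-1}-\Pi_t+\frac{\zeta_t^2}2(x^t)^\top W_t^{-1}x^t.$$

Let $\nu_t=\|W_t^{-1}x^t\|\le2/\lambda\le1/4$ and $s_t=(|u_t|-2)_+$. Then
$$|\zeta_t|\le2+s_t,\qquad(x^t)^\top W_t^{-1}x^t\le2\nu_t,\qquad\omega_t\le2|\zeta_t|\nu_t.$$
In particular, $\zeta_t^2+8|\zeta_t|\le20+12s_t+s_t^2\le56+2s_t^2$. It follows that
$$\ell_{r^t}(u_t)-\ell_{r^t}(v_t)+4\omega_t\le\Pi_{t-1}-\Pi_t+(56+2s_t^2)\nu_t-\frac{s_t^2}2\le\Pi_{t-1}-\Pi_t+56\nu_t.$$
By Lemma 1, the regret is at most $\lambda/2+56\sum_t\nu_t$.

Applying the Sherman–Morrison formula to $W_{t-1}=W_t-\kappa x^t(x^t)^\top$ gives $\operatorname{Tr}W_{t-1}^{-1}-\operatorname{Tr}W_t^{-1}\ge\kappa\nu_t^2$. Hence $\sum_t\nu_t^2\le D/(\kappa\lambda)$, and
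$$\sum_t\nu_t\le\min\Big\{\frac{2T}\lambda,\ \sqrt{\frac{TD}{\kappa\lambda}}\Big\}\lesssim\lambda.$$
The regret is therefore $O(\lambda)$. □

*Proof of Theorem 2(3).* The unit ball of $C^\alpha([0,1]^D)$ can be covered by $\exp(O(\gamma^{-p}))$ sup-norm balls of radius $\gamma$ (Kolmogorov & Tikhomirov, 1959). Normalizing at $o$ at most doubles distances, and adding lotteries leaves them unchanged. So Proposition 3(a) applies with $H_j\lesssim\gamma_j^{-p}$ and $J=\lceil\log_2T\rceil$.

Split the sums at $\gamma^*=T^{-1/(p+2)}$. Since $p<2$, the levels with $\gamma_j<\gamma^*$ contribute
$$\sum_{\gamma_j<\gamma^*}\gamma_j^{1-p/2}\sqrt T\lesssim T^{p/(p+2)}$$
to both bounds. The other levels contribute $\sum_{\gamma_j\ge\gamma^*}\gamma_j^{-p}\lesssim T^{p/(p+2)}$ to (4). To (5) they contribute
$$T^{1/3}\sum_{\gamma_j\ge\gamma^*}\gamma_j^{2(1-p)/3},$$
which is $O(T^{1/3})$ for $p<1$ and $O(T^{p/(p+2)})$ for $p>1$.

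For the lower bounds, take $\gamma$ small. The Hölder ball contains all signed sums of $d\asymp\gamma^{-p}$ smooth bumps of height $\gamma$, with disjoint supports of width of order $\gamma^{1/\alpha}$ that avoid $o$. Splitting on the centers of the bumps gives $\dim_\gamma\mathcal H\ge d$.

With $\gamma\asymp n^{-1/(p+2)}$, (13) yields $\Lambda_n\gtrsim n^{p/(p+2)}$ for large $n$. This extends to all $n$ because $\Lambda_n\ge\Lambda_1>0$. Finally, $\overline\Lambda_T\ge\max\{T^{1/3}\Lambda_1,\Lambda_T\}$, so (14) gives both lower bounds. □
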